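\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sym}{\mathcal{S}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\title{A short proof that projectional exposedness is not preserved under intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed convex cone is projectionally exposed (p-exposed) when it can be mapped onto each of its faces by an idempotent linear map. Louren\c{c}o, Roshchina and Saunderson proved that two p-exposed cones in $\R^5$ can have an intersection that is not p-exposed, using an approximation theory developed for the purpose. We give a short proof that needs no approximation. One cone is the nonnegative orthant, and the other is a linear copy of the product of a quadrant with the cone of $2\times2$ positive semidefinite matrices. A projection onto one face of the intersection is ruled out by differentiating two curves once. The example also shows that spectrahedral cones need not be p-exposed, which answers a question of the same authors. Independently, we give a short proof of their inner approximation theorem.
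\end{abstract}

\section{Introduction}\label{sec:int}

Many arguments in conic optimization pass from a closed convex cone $\K\subseteq\R^n$ to one of its \emph{faces} $F$, and so depend on how $F$ sits inside $\K$. The most familiar requirement, \emph{facial exposedness}, is that $F$ be cut out by a supporting hyperplane. In their work on facial reduction, Borwein and Wolkowicz \cite{BW81} considered \emph{projectional exposedness} (p-exposedness), which asks for a linear projection taking $\K$ onto $F$. Two further properties, \emph{amenability} and \emph{niceness}, lie in between. When each property is required of all faces, we have
\begin{equation}\label{eq:chain}
\text{p-exposed}\ \Rightarrow\ \text{amenable}\ \Rightarrow\ \text{nice}\ \Rightarrow\ \text{facially exposed}.
\end{equation}

The first two implications are due to Louren\c{c}o \cite[Propositions~9 and~13]{L21} and the third to Pataki \cite[Theorem~3]{P13}. Examples in $\R^4$ show that the third \cite{R14} and the second \cite{LRS22} cannot be reversed. The first can be reversed in dimension at most four \cite[Corollary~6.4]{LRS22}. Since amenability passes to intersections \cite[Proposition~3.4]{LRS22}, so does p-exposedness in those dimensions. The main theorem of Louren\c{c}o, Roshchina and Saunderson in \cite{LRS25} is that this fails in dimension five.

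\begin{theorem}[{\cite[Theorem~1.3]{LRS25}}]\label{thm:main}
There are p-exposed closed convex cones $\K_1,\K_2\subset\R^5$ for which $\K_1\cap\K_2$ is not p-exposed.
\end{theorem}

The only earlier proof we know of is the one in \cite{LRS25}. It starts from the cone generated by a disk and three curves, and uses second-order expansions along the curves to exclude a projection onto the face generated by the disk. That face is then enlarged in two ways, each of which admits a projection. The other faces of the two enlarged cones are hard to determine, and most of the work goes into an inner approximation procedure that replaces them by extreme rays.

We start instead from two cones whose faces are already known:
\begin{equation}\label{eq:cones}
\begin{aligned}
\K_1&\coloneqq\R^5_+,\\
\K_2&\coloneqq\{x\in\R^5\mid x_1\ge0,\ x_3\ge0,\ M(x)\text{ is positive semidefinite}\},
\end{aligned}
\end{equation}
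where
\[
M(x)\coloneqq\begin{pmatrix}x_1+x_2&x_5\\x_5&x_3+x_4\end{pmatrix}.
\]
Both are pointed and full-dimensional. In suitable coordinates each is a product of half-lines and at most one $2\times2$ positive semidefinite cone, which makes it p-exposed. All that remains is to find one face of the intersection that admits no projection.

The idea of testing a putative projection on curves that meet the face comes from \cite[Proposition~4.2]{LRS25}. Here the face is a cone over a square, and two curves pass through opposite corners of the square. First derivatives then give a contradiction, with no error terms to estimate.

The form of the example has a further consequence.

\begin{corollary}\label{cor:spec}
There is a cone in $\R^5$ that is spectrahedral and amenable, but not p-exposed.
\end{corollary}

The existence of an amenable cone that is not p-exposed was shown in \cite{LRS25}. Whether a spectrahedral one exists is Question~2 of that paper. It is also listed as open by Gouveia, Ito and Louren\c{c}o \cite{GIL}, who prove that homogeneous cones are p-exposed.

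Although we do not need the approximation theorem of \cite{LRS25}, it is of interest in itself, and it too has a short proof. In \cite{LRS25} the face $F$ is assumed to be exposed; our argument does not use this.

\begin{theorem}[{cf.\ \cite[Theorem~1.1]{LRS25}}]\label{thm:approx}
Let $F$ be a proper face of a compact convex set $C\subset\R^n$, and let $\varphi:C\to\R_+$ be continuous with zero set $F$. Then some compact convex set $D\subseteq C$ has the following properties:
\begin{enumerate}
\item $\dist(x,D)\le\varphi(x)$ for all $x\in C$;
\item $F$ is a face of $D$ and lies in the relative boundary of $C$;
\item each proper face of $D$ is a face of $F$ or a single point.
\end{enumerate}
\end{theorem}

Section~\ref{sec:prel} contains the definitions and one standard lemma. Theorem~\ref{thm:main} and Corollary~\ref{cor:spec} are proved in Section~\ref{sec:example}. Section~\ref{sec:approx}, on which nothing else depends, proves Theorem~\ref{thm:approx}. Section~\ref{sec:conc} discusses what remains open.

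\section{Preliminaries and notation}\label{sec:prel}

We write $\Sym^m$ for the space of real symmetric $m\times m$ matrices and $\Sym^m_+$ for the cone of positive semidefinite ones. A cone is \emph{spectrahedral} if it is the preimage of some $\Sym^m_+$ under a linear map. The Euclidean distance from $x$ to a set $C$ is $\dist(x,C)$.

A \emph{face} of a convex set $C$ is a nonempty convex subset $F$ such that any segment in $C$ whose relative interior meets $F$ lies in $F$. It is \emph{proper} if $F\ne C$. The faces of a closed convex cone $\K$ are the nonempty convex subcones $F$ for which $x,y\in\K$ and $x+y\in F$ imply $x,y\in F$.

\subsection{Notions of exposedness}

If a linear functional is nonnegative on $\K$, its zeros in $\K$ form a face, and such a face is called \emph{exposed}. A face $F$ is \emph{amenable} if there is $\kappa>0$ with $\dist(x,F)\le\kappa\dist(x,\K)$ for all $x$ in the span of $F$. It is \emph{p-exposed} if $F=P(\K)$ for a linear map $P$ with $P^2=P$. Such a map fixes every point of $F$. The cone $\K$ is amenable, or p-exposed, if all its faces are.

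The following lemma is a special case of the p-exposedness of symmetric cones \cite[Proposition~33]{L21}. We include a direct proof.

\begin{lemma}\label{lem:basic}
A cone that is linearly isomorphic to a finite product of copies of $\R_+$ and $\Sym^2_+$ is p-exposed.
\end{lemma}

\begin{proof}
The faces $\{0\}$ and $\K$ of a pointed cone $\K$ are its images under the zero map and the identity. This settles $\R_+$.

Let $G$ be a nonzero proper face of $\Sym^2_+$. Being proper, $G$ contains no interior point of $\Sym^2_+$, so its nonzero elements have rank one. Any two of them are proportional, since otherwise their sum would be positive definite. Hence $G=\R_+qq^\top$ for a unit vector $q$, and $X\mapsto(q^\top Xq)\,qq^\top$ projects $\Sym^2_+$ onto $G$.

Next, let $G$ be a face of a product of two p-exposed cones. It contains $(x,y)$ if and only if it contains both $(x,0)$ and $(0,y)$. So $G$ is a product of faces of the factors, and we can project onto it factor by factor. Finally, a linear isomorphism $A$ carries faces to faces and a projection $P$ to the projection $APA^{-1}$.
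\end{proof}

\section{Intersecting two projectionally exposed cones}\label{sec:example}

\subsection{The key construction}

The intersection of the cones in \eqref{eq:cones} is
\begin{equation}\label{eq:K}
\K\coloneqq\K_1\cap\K_2=\{x\in\R^5_+\mid x_5^2\le(x_1+x_2)(x_3+x_4)\}.
\end{equation}
By the inequality of arithmetic and geometric means, the functional $x_1+x_2+x_3+x_4-2x_5$ is nonnegative on $\K$, and its zeros in $\K$ form the set
\begin{equation}\label{eq:F}
F\coloneqq\{x\in\R^5_+\mid x_1+x_2=x_3+x_4=x_5\}.
\end{equation}
Thus $F$ is a face of $\K$. Its slice at $x_5=1$ is a square.

\begin{proposition}\label{prop:key}
The face $F$ of $\K$ is not p-exposed.
\end{proposition}

\begin{proof}
Suppose that a linear map $P$ sends $\K$ into $F$ and fixes every point of $F$. The curves
\[
\alpha(t)\coloneqq(t,\,0,\,1/t,\,0,\,1),\qquad \beta(t)\coloneqq(0,\,t,\,0,\,1/t,\,1),\qquad t>0,
\]
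lie in $\K$, and $\alpha(1),\beta(1)\in F$. So the curves $P\alpha$ and $P\beta$ lie in $F$, and at $t=1$ they pass through $\alpha(1)$ and $\beta(1)$. Let $u\coloneqq P\alpha'(1)$ and $v\coloneqq P\beta'(1)$ be their derivatives there.

The second and fourth coordinates of $P\alpha(t)$ are nonnegative for all $t>0$ and vanish at $t=1$, so their derivatives vanish at $t=1$. The same holds for the first and third coordinates of $P\beta(t)$. That is,
\[
u_2=u_4=0,\qquad v_1=v_3=0.
\]
Differentiating the equation $x_1+x_2=x_3+x_4$ along $P\alpha$ now gives $u_1=u_3$.

On the other hand,
\[
\alpha'(1)-\beta'(1)=(1,-1,-1,1,0)=(1,0,0,1,1)-(0,1,1,0,1)
\]
is a difference of two points of $F$, so $P$ fixes it. Hence $u-v=(1,-1,-1,1,0)$. Since $v_1=v_3=0$, we get $u_1=1$ and $u_3=-1$, which contradicts $u_1=u_3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
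We have $\K_1=\R^5_+$, and the map $x\mapsto(x_1,x_3,M(x))$ is a linear bijection $\R^5\to\R\times\R\times\Sym^2$ that takes $\K_2$ onto $\R_+\times\R_+\times\Sym^2_+$. So both cones are closed and convex, and they are p-exposed by Lemma~\ref{lem:basic}. Their intersection is not p-exposed, by Proposition~\ref{prop:key}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
The cone $\K$ in \eqref{eq:K} is not p-exposed. It is the preimage of $\Sym^7_+$ under the linear map sending $x$ to the block diagonal matrix $\diag(x_1,\dots,x_5,M(x))$, so it is spectrahedral. Every spectrahedral cone is amenable \cite[Corollary~3.5]{LRS22}.
\end{proof}

\section{Approximating convex sets}\label{sec:approx}

The proof of Theorem~\ref{thm:approx} in \cite{LRS25} first shrinks $C$ radially and then fits an intersection of balls and half-spaces between the result and $C$. We obtain $D$ in one step, by adding a small convex function to the gauge of $C$.

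Two familiar devices are combined here. One is to build a convex function with a prescribed zero set as a series indexed by half-spaces, as in Azagra and Ferrera \cite{AF02}. The other, standard in renorming theory, is to gain strict convexity by adding a weighted sum of squares.

\begin{lemma}\label{lem:psi}
Let $F\subseteq C$ be nonempty compact convex sets in $\R^n$, and let $\theta:C\to\R_+$ be continuous and positive on $C\setminus F$. There is a continuous convex function $\psi$ on $C$ with $0\le\psi\le\theta$ such that
\begin{equation}\label{eq:strict}
\psi(m)<\tfrac12\psi(x)+\tfrac12\psi(y)
\end{equation}
whenever $x,y\in C$ are distinct and their midpoint $m$ is not in $F$.
\end{lemma}

\begin{proof}
List as $a_1,a_2,\dots$ the affine functions with rational coefficients that are negative on $F$. The compact set $\{x\in C\mid a_k(x)\ge0\}$ misses $F$, so $\theta$ has a positive lower bound on it. We can therefore choose $\varepsilon_k>0$ with
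\[
\psi_k\coloneqq\varepsilon_k\max\{a_k,0\}^2\le2^{-k}\theta\quad\text{on }C.
\]
The series $\psi\coloneqq\sum_{k\ge1}\psi_k$ converges uniformly on $C$. Its sum is continuous and convex, and $0\le\psi\le\theta$.

Let $x,y,m$ be as in the statement. By strict separation, some affine function is negative on $F$ and positive at $m$. As $F$ is compact, both properties survive small changes of the coefficients. Hence there is $k$ with $a_k(m)>0$ and $a_k(x)\ne a_k(y)$. On the segment from $x$ to $y$, the function $\psi_k$ is convex, and it is strictly convex near $m$. So $\psi_k$ satisfies \eqref{eq:strict}. The other terms satisfy the corresponding weak inequality, and summing gives \eqref{eq:strict} for $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
After translating $C$ and restricting to its affine hull, we may assume that $0$ is an interior point of $C$. The gauge $g(x)\coloneqq\inf\{s>0\mid x\in sC\}$ is then continuous and convex, with $g(0)=0$ and $C=\{x\mid g(x)\le1\}$. Choose $R>0$ with $\|x\|\le R$ on $C$. Apply Lemma~\ref{lem:psi} with $\theta\coloneqq\min\{\varphi/(2R),1/2\}$ and put
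\[
D\coloneqq\{x\in C\mid g(x)+\psi(x)\le1\}.
\]
This set is compact and convex. It contains $F$, because $\psi$ vanishes on $F$. Since $F$ is a proper face of $C$ and $F\subseteq D\subseteq C$, item~2 follows.

For item~1, take $x\in C$ and let $\lambda\coloneqq2\psi(x)\in[0,1]$. The point $(1-\lambda)x$ lies in $C$, and convexity gives
\[
(g+\psi)\big((1-\lambda)x\big)\le(1-\lambda)\big(1+\psi(x)\big)+\lambda\psi(0)\le(1-\lambda)+\frac\lambda2+\frac\lambda2=1.
\]
So $(1-\lambda)x\in D$, and $\dist(x,D)\le\lambda R\le2R\,\theta(x)\le\varphi(x)$.

For item~3, let $G$ be a face of $D$ that has more than one point and is not contained in $F$. Choose $x\in G\setminus F$ and $y\in G\setminus\{x\}$. Their midpoint $m$ lies in $G$, and $m\notin F$ because $F$ is a face of $C$. By \eqref{eq:strict} and the convexity of $g$, we have $g(m)+\psi(m)<1$. In particular $g(m)<1$, so $m$ is interior to $C$, and by continuity it is interior to $D$. A face containing an interior point is the whole set, so $G=D$.
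\end{proof}

\section{Conclusions and Some Open Questions}\label{sec:conc}

Projectional exposedness can be lost by intersecting two of the most common cones in optimization, and this already happens in the lowest dimension possible. The cone $\K$ in \eqref{eq:K} is also the hyperbolicity cone of $x_1\cdots x_5\det M(x)$ in the direction $(1,1,1,1,1)$. So the theorem that hyperbolicity cones are amenable \cite{LRS24} cannot be strengthened to p-exposedness either.

Question~3 of \cite{LRS25} asks for conditions under which an intersection of p-exposed cones is p-exposed. Our example shows that it is not enough for one cone to be polyhedral, even when both are homogeneous and their interiors meet. Nor is it enough for one cone to be a subspace, since $\K$ is isomorphic to a slice of $\R^5_+\times\Sym^2_+$. This leaves the following problem.

\begin{quote}
\textbf{Question 1.} Which slices of products of half-lines and second-order cones are p-exposed?
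\end{quote}

Our proof of Theorem~\ref{thm:approx} uses an infinite series, so it does not settle Question~1 of \cite{LRS25}, which we restate in the following form.

\begin{quote}
\textbf{Question 2.} If $C$ is semialgebraic or spectrahedral, for which $F$ and $\varphi$ can $D$ be chosen in the same class?
\end{quote}

\end{document}
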